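\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\title{Sharp Last-Iterate Rates and Optimal Batch Growth of the Mini-Batch Stochastic Krasnosel'ski\u\i-Mann Algorithm for Common Fixed Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the last iterate of the mini-batch stochastic Krasnosel'ski\u\i-Mann algorithm for finitely many nonexpansive mappings on a Euclidean space that have a common fixed point. The worst case is taken over all dimensions and all numbers of mappings. For a fixed step size in $(0,1)$ and a constant batch size $b$, the worst-case expected residual after $K$ steps has order $K^{-1/2}+K^{-1/4}\sqrt{\log(eb)/b}$, although the best iterate has the rate $K^{-1/2}$ for every $b$. For a fixed step size and nondecreasing batch sizes $b_k$, the last iterate has the rate $K^{-1/2}$ if and only if $b_k$ grows at least as fast as $\sqrt{k}\log k$. Batch sizes of this order give a residual $O((\log B/B)^{1/3})$ after $B$ samples. We prove that no deterministic step and batch sizes chosen independently of the horizon improve this order.
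\end{abstract}

\section{Introduction}
\subsection{Nonexpansive common fixed point problem}
Let $T_1,\dots,T_n$ be nonexpansive mappings on the Euclidean space $\R^d$, and let $T\coloneqq(1/n)\sum_{i=1}^nT_i$. If the $T_i$ have a common fixed point, then the fixed points of $T$ are exactly the common fixed points. Convex feasibility, finding a common zero of cocoercive operators, and smooth convex learning under interpolation all have this form.

The Krasnosel'ski\u\i-Mann algorithm \cite{kra,mann} iterates $x_{k+1}=(1-\alpha_k)x_k+\alpha_kT(x_k)$. With a constant step size in $(0,1)$, its residual $\|x_K-T(x_K)\|$ is $O(1/\sqrt K)$ \cite{csv}. When $n$ is large, it is natural to replace $T$ with an average of $b_k$ sampled mappings:
\begin{align}\label{alg}
x_{k+1}=(1-\alpha_k)x_k+\frac{\alpha_k}{b_k}\sum_{i=1}^{b_k}T_{\xi_{k,i}}(x_k).
\end{align}
Here $\alpha_k\in(0,1)$ and $b_k\in\mathbb N$ are deterministic, and the $\xi_{k,i}$ are independent and uniform on $\{1,\dots,n\}$.

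\subsection{Stochastic Krasnosel'ski\u\i-Mann algorithms}
Iiduka \cite{iiduka} analyzed \eqref{alg} under a bounded variance assumption. For a constant step size and $\sum_k1/\sqrt{b_k}<+\infty$, he proved almost-sure convergence and
\begin{align}\label{best}
\min_{0\le k<K}\E\|x_k-T(x_k)\|=O(1/\sqrt K),
\end{align}
and he argued that the batch size has to increase. Two of his three examples are common fixed point problems. For such problems, a standard argument gives \eqref{best} even when $b_k=1$ (see Proposition \ref{prop}). However, the algorithm in \cite{iiduka} returns $x_K$, not the best iterate. This leads to our question: how fast must the batch size grow for the \emph{returned} point to have the rate in \eqref{best}?

Without mini-batches, Bravo and Cominetti \cite{bc} and Cortild, Cartis, and Peypouquet \cite{ccp} showed that $O(\epsilon^{-6})$ samples give a last iterate with expected residual $\epsilon$. Tamizholi, Chandak, and Singh \cite{tcs} improved this in the Euclidean setting. Under bounded variance and with $\alpha_k$ of order $k^{-1/2}$, they bounded the mean-square residual by $O(\log^2K/\sqrt K)$, which means $\tilde O(\epsilon^{-4})$ samples. They also proved a lower bound of order $\log K/\sqrt K$. Its noise is prescribed as a function of $k$ and does not vanish at the fixed point, so it does not apply to common fixed point problems. For polynomially decaying step sizes, they recovered the noiseless rate when the variance is bounded by a multiple of the squared residual. A common fixed point gives only a bound by the first power of the residual.

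More is known for gradient steps on smooth convex functions with a common minimizer. Improving on \cite{attia}, Schliserman and Koren \cite{sk} showed that, with $b_k=1$ and a constant step size, the last iterate has excess risk $\tilde O(1/K)$. Its residual is then $\tilde O(1/\sqrt K)$, so mini-batches can gain only logarithmic factors in the number of steps.

\subsection{Last iterate of the mini-batch algorithm}
We show that general nonexpansive mappings behave differently. Let $W_K$ be the supremum of $\E\|x_K-T(x_K)\|$ over all $d$, all $n$, and all nonexpansive $T_1,\dots,T_n$ having a common fixed point within distance $D$ of $x_0$.

For a constant step size $\alpha$ bounded away from $1$, a constant batch size $b$, and $\alpha K\ge1$, we prove that
\begin{align}\label{rate}
W_K^2\asymp D^2\left(\frac1{\alpha K}+\frac{\alpha}{b}\cdot\frac{\log(eb/\alpha)}{\sqrt{\alpha K}}\right)
\end{align}
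(Theorem \ref{thm:1}). Thus, for fixed $\alpha$ and $b$, the last iterate has the rate $K^{-1/4}$. The same theorem gives the sharp rate for polynomially increasing batch sizes. For a constant step size and nondecreasing batch sizes, we obtain
\begin{align*}
W_K=O(1/\sqrt K)\iff\liminf_{k\to+\infty}\frac{b_k}{\sqrt k\log k}>0
\end{align*}
(Theorem \ref{thm:2}). For comparison, the condition in \cite{iiduka} forces nondecreasing $b_k$ to grow faster than $k^2$. Theorem \ref{thm:2} also gives the corresponding criterion when the variance is bounded but there is no common fixed point.

Finally, let $B_K\coloneqq\sum_{k<K}b_k$ be the number of samples. We show that \emph{every} pair of deterministic infinite sequences $(\alpha_k)$ and $(b_k)$ satisfies
\begin{align*}
W_K\ge c_1D\left(\frac{\log B_K}{B_K}\right)^{1/3}\quad\text{for infinitely many }K,
\end{align*}
where $c_1>0$ is an absolute constant. A constant step size with $b_k$ of order $\sqrt k\log k$ attains this order (Theorem \ref{thm:3}). Hence, with horizon-independent parameters, the optimal sample complexity of the last iterate of \eqref{alg} has order $\epsilon^{-3}\log(1/\epsilon)$.

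The hard instances depend on $K$ and on the parameters, and their $d$ and $n$ are large. The lower bounds concern algorithm \eqref{alg} only; for instance, a horizon-dependent inertial method needs $\tilde O(\epsilon^{-2})$ samples under bounded variance \cite{yang}.

\subsection*{Notation and definitions}
Put $[n]\coloneqq\{1,\dots,n\}$ and $s_+\coloneqq\max\{s,0\}$. The standard basis of $\R^n$ is $e_1,\dots,e_n$, and $\bm1\coloneqq\sum_ie_i$. For $\theta\ge0$, $P_\theta$ is the metric projection onto the closed ball with center $0$ and radius $\theta$. We identify $\mathbb C$ with $\R^2$. The symbol $\xi$ denotes a uniform index in $[n]$ that is independent of everything else, and $\mathbb V_\xi[X]\coloneqq\E_\xi\|X-\E_\xi X\|^2$.

When the step size is a constant $\alpha$, we assume $\alpha\le\bar\alpha<1$ and put $\gamma\coloneqq\alpha(1-\alpha)$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants that depend only on $\bar\alpha$. The symbols $O$, $\Omega$, and $\Theta$ refer to $K\to+\infty$, with constants that may depend on the remaining parameters, and $\tilde O$ also hides logarithmic factors.

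\section{Stochastic Common Fixed Point Problem}
\subsection{Problem and a hard example}
\begin{problem}
Given $T_1,\dots,T_n\colon\R^d\to\R^d$ and an initial point $x_0$, find a point of $\Fix(T)$, where $T(x)\coloneqq\E_\xi[T_\xi(x)]$.
\end{problem}

\begin{assumption}
Let $D,\sigma>0$. We use {\em (A1)} together with either {\em (A2)} or {\em (A3)}.
\begin{enumerate}
\item[{\em (A1)}] {\em [Nonexpansivity]} Every $T_i$ is nonexpansive.
\item[{\em (A2)}] {\em [Bounded variance]} $\mathbb V_\xi[T_\xi(x)]\le\sigma^2$ for all $x$, and $\|x_0-x^\star\|\le D$ for some $x^\star\in\Fix(T)$.
\item[{\em (A3)}] {\em [Common fixed point]} $\|x_0-x^\star\|\le D$ for some $x^\star\in\bigcap_{i=1}^n\Fix(T_i)$.
\end{enumerate}
\end{assumption}

Thus $W_K$ is the worst expected residual of $x_K$ under (A1) and (A3). We write $\widetilde W_K$ for the worst expected residual under (A1) and (A2), which is the setting of \cite{iiduka}.

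All of our lower bounds that contain a logarithm use the next example. A point has three parts. The first is a shift register, which emits a slowly varying signal $s$. The second is a buffer, which records the sampled indices with a strength controlled by $s$. The third consists of rotations with different speeds, and the value of $s$ decides which rotation receives the content of the buffer. The use of one rotation per time scale appears in \cite[Example 2]{tcs}, where the noise is sent to the right rotation by an external rule depending on $k$. Here the fixed mappings $T_i$ must do this themselves and remain nonexpansive.

\begin{example}\label{ex}
Let $m,n\in\mathbb N$ and let $p\ge0$ be an integer. Let $a\colon\R\to[0,A]$ be $1/2$-Lipschitz, let $E_1,\dots,E_p\subset(0,+\infty)$ be disjoint bounded open intervals, and let $\zeta_1,\dots,\zeta_p\in\mathbb C$ have modulus $1$. Put
\begin{align*}
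\theta_j(s)\coloneqq\tfrac12\,\mathrm{dist}(s,\R\setminus E_j).
\end{align*}
On $\R\times\mathbb C$, define the unit vector $g\coloneqq(1,1)/\sqrt2$ and, for $y=(y^{(1)},y^{(2)})$ and $\eta\in\R$,
\begin{align*}
U_jy\coloneqq(y^{(1)},\zeta_jy^{(2)}),\qquad M(y,\eta)\coloneqq y+(\eta-\langle y,g\rangle)_+\,g.
\end{align*}
Consider points $x=(q,z,y)$ with $q=(q(0),\dots,q(m-1))\in\R^m$, $z\in\R^n$, and $y=(y_{j,h})_{j\in[p],h\in[n]}$, where $y_{j,h}\in\R\times\mathbb C$. With $Lq\coloneqq(q(1),\dots,q(m-1),0)$ and $s\coloneqq q(0)$, define
\begin{align*}
T_i(x)\coloneqq\Big(Lq,\ a(s)e_i,\ \big(M(U_jy_{j,h},(P_{\theta_j(s)}z)(h))\big)_{j,h}\Big).
\end{align*}
Then the following hold.
\begin{enumerate}
\item[(i)] Every $T_i$ is nonexpansive, and $\mathbb V_\xi[T_\xi(x)]\le A^2$ for all $x$.
\item[(ii)] The point $x^\star\coloneqq(0,a(0)\bm1/n,0)$ is a fixed point of $T$. If $a(0)=0$, it is a fixed point of every $T_i$.
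\end{enumerate}
\end{example}

\begin{proof}
(i) Write $z=\varrho v$ and $z'=\varrho'v'$ with $\varrho,\varrho'\ge0$ and unit vectors $v,v'$. Then $\|z-z'\|^2=(\varrho-\varrho')^2+\varrho\varrho'\|v-v'\|^2$. Since $P_\theta$ replaces $\varrho$ with $\min\{\varrho,\theta\}$, we obtain
\begin{align*}
\|P_\theta z-P_{\theta'}z'\|^2\le\|z-z'\|^2+(\theta-\theta')^2.
\end{align*}
Because the $E_j$ are disjoint, $\sum_j|\theta_j(s)-\theta_j(s')|\le|s-s'|/2$. It follows that
\begin{align}\label{gate}
\sum_{j}\|P_{\theta_j(s)}z-P_{\theta_j(s')}z'\|^2\le\|z-z'\|^2+\tfrac14|s-s'|^2.
\end{align}
Indeed, if $s$ and $s'$ lie in the same interval, only one term can be nonzero. Otherwise, for each $j$ one of the two radii is $0$, and the $j$-th term is at most $(\theta_j(s)-\theta_j(s'))^2$.

The mapping $M$ replaces the coordinate $\langle y,g\rangle$ with $\max\{\langle y,g\rangle,\eta\}$ and keeps the part orthogonal to $g$. Hence $\|M(y,\eta)-M(y',\eta')\|^2\le\|y-y'\|^2+(\eta-\eta')^2$. Since $U_j$ is an isometry and $\|Lq-Lq'\|^2=\|q-q'\|^2-|s-s'|^2$, \eqref{gate} gives
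\begin{align*}
\|T_i(x)-T_i(x')\|^2\le\|x-x'\|^2-|s-s'|^2+\tfrac14|s-s'|^2+\tfrac14|s-s'|^2.
\end{align*}
Only the part $a(s)e_i$ depends on $i$, so the variance is at most $A^2$.

(ii) This follows from $\theta_j(0)=0$ and $M(0,0)=0$.
\end{proof}

\subsection{Mini-batch stochastic mapping}
Put $G_i\coloneqq\Id-T_i$ and $G\coloneqq\Id-T$. Under (A1), $T$ is nonexpansive, so each $F\in\{G,G_1,\dots,G_n\}$ is $2$-Lipschitz and satisfies
\begin{align}\label{coco}
2\langle x-y,F(x)-F(y)\rangle\ge\|F(x)-F(y)\|^2.
\end{align}
For a batch $\bm\xi=(\xi_1,\dots,\xi_b)$ of independent uniform indices, put $G_{\bm\xi}\coloneqq(1/b)\sum_iG_{\xi_i}$ and $S_{\bm\xi}\coloneqq\Id-\alpha G_{\bm\xi}$. We track the two residuals
\begin{align*}
r_k\coloneqq\big(\E\|G(x_k)\|^2\big)^{1/2}\le u_k\coloneqq\big(\E\|G_\xi(x_k)\|^2\big)^{1/2}.
\end{align*}

\begin{proposition}\label{prop}
Assume {\em (A1)}. Let $b\le b'$, let $\bm\xi'$ be a batch of size $b'$, and let $\bm\xi$ consist of its first $b$ entries. Then, for all $x,y\in\R^d$,
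\begin{align}\label{couple}
\E\|S_{\bm\xi}(x)-S_{\bm\xi'}(y)\|^2\le\|x-y\|^2-\gamma\E\|G_\xi(x)-G_\xi(y)\|^2+\alpha^2\Big(\frac1b-\frac1{b'}\Big)\E\|G_\xi(x)\|^2.
\end{align}
If {\em (A3)} also holds, then \eqref{alg} with $\alpha_k=\alpha$ and arbitrary batch sizes satisfies
\begin{align}\label{sum}
u_k\le2D\quad\text{and}\quad\gamma\sum_{k=0}^{+\infty}u_k^2\le D^2.
\end{align}
\end{proposition}

\begin{proof}
Given the multiset of entries of $\bm\xi'$, the mapping $G_{\bm\xi'}$ is determined and is the conditional mean of $G_{\bm\xi}$. Therefore, the left-hand side of \eqref{couple} equals
\begin{align*}
\E\|S_{\bm\xi'}(x)-S_{\bm\xi'}(y)\|^2+\alpha^2\Big(\frac1b-\frac1{b'}\Big)\mathbb V_\xi[G_\xi(x)].
\end{align*}
Expanding the first term and using \eqref{coco} and Jensen's inequality proves \eqref{couple}. Taking $y=x^\star$ and $b=b'=b_k$ gives $\E\|x_{k+1}-x^\star\|^2\le\E\|x_k-x^\star\|^2-\gamma u_k^2$. This implies \eqref{sum}, because $\|G_i(x)\|\le2\|x-x^\star\|$.
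\end{proof}

\section{Last Iterate of the Mini-Batch Stochastic Krasnosel'ski\u\i-Mann Algorithm}
\subsection{Lower bound}
In this subsection, $(\alpha_k)$ and $(b_k)$ are arbitrary. Put $t_k\coloneqq\sum_{l<k}\alpha_l$ and $B_k\coloneqq\sum_{l<k}b_l$. We measure the recent noise by
\begin{align*}
\nu_0\coloneqq0,\qquad\nu_{k+1}\coloneqq(1-\alpha_k)^2\nu_k+\frac{\alpha_k^2}{b_k},
\end{align*}
a quantity that also appears in the upper bounds of \cite{bc}. By induction, $\nu_k\le1$.

\begin{lemma}\label{lem:low}
For every $K$, we have $W_K^2\ge D^2/(4\max\{1,t_K\})$. Suppose further that $t\coloneqq t_K\ge1$, and let $\beta>0$ satisfy
\begin{align}\label{beta}
B_K-B_k\le\beta(t_K-t_k)\qquad(0\le k\le K).
\end{align}
Put $\bar\nu\coloneqq\max\{\nu_k\colon k\le K,\ t_K-t_k\le\sqrt t\}$ and $\Lambda(v)\coloneqq\big(\frac12\log_{16}\min\{t,1/v\}-3\big)_+$. Then, with an absolute constant $c_0>0$,
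\begin{align}
W_K^2&\ge c_0D^2\left(\frac1t+\frac{\nu_K}{\sqrt t}+\frac{\Lambda(\bar\nu)}{\beta\sqrt t}\right),\label{low1}\\
\widetilde W_K^2&\ge c_0\sigma^2\left(\nu_K+\frac{\Lambda(1600\sigma^2\sqrt t\,\bar\nu/D^2)}{\beta}\right).\label{low2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: A rotation.} If $|\zeta|=1$ and $|1-\zeta|=\omega$, then
\begin{align}\label{rot}
|1-\alpha_k+\alpha_k\zeta|^2=1-\alpha_k(1-\alpha_k)\omega^2.
\end{align}
As in \cite[Example 1]{tcs}, take $n=1$, $T(x)=\zeta x$ on $\mathbb C$, $x_0=D$, and $\omega^2=1/(2\max\{1,t_K\})$. Then $|G(x_K)|^2\ge\omega^2(1-\omega^2t_K)D^2\ge\omega^2D^2/2$, which is the first assertion.

\emph{Step 2: The signal.} We now use Example \ref{ex}. Put
\begin{align*}
N\coloneqq\sqrt t,\quad\kappa\coloneqq\frac{D}{40N^{3/2}},\quad R_k\coloneqq t_K-t_k,\quad\mathcal I\coloneqq\{k\le K\colon R_k\le N\}.
\end{align*}
For integers $l\ge0$, let $f(l)\coloneqq\kappa(8N-|l-t-4N|)_+$. Choose $m>t+12N$ and start from $x_0=(q_0,0,0)$, where $q_0\coloneqq(f(0),\dots,f(m-1))$. At most $17N$ entries of $q_0$ are nonzero, so $\|q_0\|^2\le17N(8\kappa N)^2=0.68D^2$.

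The first part of the iterate is deterministic and obeys $q_{k+1}=(1-\alpha_k)q_k+\alpha_kLq_k$. We use the familiar probabilistic representation of this recursion (compare \cite{csv}). Let $X_k$ be a sum of independent Bernoulli variables with means $\alpha_0,\dots,\alpha_{k-1}$. Then $s_k\coloneqq q_k(0)=\E f(X_k)$ and
\begin{align*}
s_{k+1}-s_k=\alpha_k\E[f(X_k+1)-f(X_k)].
\end{align*}
For $k\in\mathcal I$, we have $\E(X_k-t)^2\le t_k+R_k^2\le2N^2$, and hence $\mathrm P(|X_k-t|>3N)\le2/9$. The increment $f(l+1)-f(l)$ lies in $[-\kappa,\kappa]$ and equals $\kappa$ when $|l-t|\le3N$. Also, $f(l)\ge\kappa(4N-|l-t|)$. Consequently,
\begin{align}\label{signal}
\tfrac12\kappa R_k\le s_K-s_k\le\kappa R_k\quad\text{and}\quad s_k\ge2\kappa N\qquad(k\in\mathcal I).
\end{align}

Let $p\coloneqq\lfloor\log_{16}N\rfloor$. For $j\in[p]$, choose
\begin{align*}
E_j\coloneqq(s_K-16^j\kappa,\ s_K-16^{j-1}\kappa),\qquad|1-\zeta_j|=\omega_j\coloneqq\frac{1}{20\cdot4^{j}}.
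\end{align*}
By \eqref{signal}, $E_j\subset(0,+\infty)$. We make two choices of the function $a$.
\begin{itemize}
\item For \eqref{low1}, take $A\coloneqq\kappa N$ and $a(s)\coloneqq\min\{s_+/2,A\}$. Then (A1) and (A3) hold with $x^\star=0$.
\item For \eqref{low2}, take $a\equiv A\coloneqq\sigma$. Then (A1) and (A2) hold for large $n$, since $\|x_0-x^\star\|^2\le0.68D^2+\sigma^2/n$.
\end{itemize}
In both cases, $a(s_k)=A$ for $k\in\mathcal I$.

\emph{Step 3: The buffer.} Let $\Omega_0$ be the event that the $B_K$ indices drawn before step $K$ are distinct. Its probability is at least $1-B_K^2/n$, and we work on $\Omega_0$ from now on. The buffer $z_k$ has nonnegative entries, and
\begin{align*}
\|z_{k+1}\|^2=(1-\alpha_k)^2\|z_k\|^2+\frac{\alpha_k^2a(s_k)^2}{b_k}\qquad(k<K).
\end{align*}
Hence $\|z_k\|^2\le A^2\nu_k$, with equality for the second choice of $a$. For the first choice, $\nu_k-\|z_k\|^2/A^2$ is at most $1$ and is multiplied by $(1-\alpha_k)^2$ at each step $k<K$ in $\mathcal I$. The step sizes of these steps sum to at least $N-1$, so
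\begin{align}\label{buffer}
\|z_K\|^2\ge A^2(\nu_K-e^{2-2N}).
\end{align}
The buffer part of $G(x_K)$ is $z_K-A\bm1/n$, and its norm is at least $\|z_K\|-A/\sqrt n$.

\emph{Step 4: The contribution of one sample.} Call $j\in[p]$ \emph{open} if $16^{j-1}\kappa\ge2A\sqrt{\bar\nu}$. Fix an open $j$ and put $\tau\coloneqq16^{j-1}$. If $4\tau\le R_k\le15\tau$, then $k\in\mathcal I$, and \eqref{signal} gives $2\kappa\tau\le s_K-s_k\le15\kappa\tau$. Thus $\theta_j(s_k)\ge\kappa\tau/2\ge\|z_k\|$, that is,
\begin{align}\label{open}
P_{\theta_j(s_k)}z_k=z_k\qquad(4\tau\le R_k\le15\tau).
\end{align}

Let $\mathcal K_j\coloneqq\{l<K\colon6\tau\le R_l\le15\tau\}$, and let $h$ be an index drawn at a step $l\in\mathcal K_j$. Put $k_0\coloneqq l+1$ and $\mu\coloneqq A\alpha_l/b_l$. Then
\begin{align}\label{particle}
z_k(h)=0\ \ (k<k_0),\qquad z_{k_0}(h)=\mu,\qquad\alpha_kz_k(h)=z_k(h)-z_{k+1}(h)\ \ (k_0\le k<K).
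\end{align}
Write $y_k$ for the $(j,h)$ block of $x_k$. It satisfies
\begin{align*}
y_{k+1}=(1-\alpha_k)y_k+\alpha_kU_jy_k+\alpha_k\pi_kg,\qquad\pi_k\coloneqq\big((P_{\theta_j(s_k)}z_k)(h)-\langle U_jy_k,g\rangle\big)_+.
\end{align*}
The convex cone $\{y\colon y^{(1)}\ge|y^{(2)}|\}$ contains $g$ and is invariant under $U_j$, and $\langle\cdot,g\rangle\ge0$ on it. Therefore $y_k$ stays in this cone and $0\le\pi_k\le z_k(h)$. In particular, $y_{k_0}=0$.

Put $\Pi\coloneqq\sum_{k_0\le k<K}\alpha_k\pi_k$, so that $\|y_k\|\le\Pi$ for $k\le K$. Let $k_1$ be the first index with $t_{k_1}-t_{k_0}\ge1$. Since $R_{k_0}\ge5\tau$, we have $k_1\le K$, and \eqref{open} applies for $k_0\le k<k_1$. For these $k$, it gives $\pi_k\ge z_k(h)-\Pi$. Using \eqref{particle} and $1\le t_{k_1}-t_{k_0}\le2$, we obtain $\Pi\ge(1-e^{-1})\mu-2\Pi$. Hence $\Pi\ge\mu/5$.

Next we check that the pushes $\pi_k$ do not cancel. Put $\lambda_k\coloneqq1-\alpha_k+\alpha_k\zeta_j$ and $\lambda^*\coloneqq\prod_{k_0\le i<K}\lambda_i$. Then $|\lambda_k|\le1$, $|1-\lambda_k|=\alpha_k\omega_j$, and
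\begin{align*}
\sqrt2\,y_K^{(2)}=\sum_{k=k_0}^{K-1}\alpha_k\pi_k\prod_{k<i<K}\lambda_i.
\end{align*}
Exchanging the order of summation and using \eqref{particle} twice gives
\begin{align*}
\big|\sqrt2\,y_K^{(2)}-\Pi\lambda^*\big|\le\omega_j\sum_{k=k_0}^{K-1}\alpha_kz_k(h)\sum_{i=k_0}^{k}\alpha_i\le\omega_j\sum_{i=k_0}^{K-1}\alpha_iz_i(h)\le\omega_j\mu.
\end{align*}
By \eqref{rot}, $|\lambda^*|^2\ge1-\omega_j^2R_{k_0}\ge1-1/400$. Since $\omega_j\le1/80$, we conclude that $|y_K^{(2)}|\ge\mu/10$.

Finally, $\theta_j(s_K)=0$ and $M(U_jy_K,0)=U_jy_K$. Hence the $(j,h)$ block of $G(x_K)$ is $y_K-U_jy_K$, and its norm is at least $\omega_j\mu/10$.

\emph{Step 5: Summation.} We have $\sum_{l\in\mathcal K_j}\alpha_l\ge9\tau-1\ge8\tau$, and \eqref{beta} gives $\sum_{l\in\mathcal K_j}b_l\le16\beta\tau$. Step $l$ draws $b_l$ distinct indices. By Step 4 and the Cauchy--Schwarz inequality, the blocks belonging to one open $j$ contribute at least
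\begin{align*}
\frac{\omega_j^2A^2}{100}\sum_{l\in\mathcal K_j}\frac{\alpha_l^2}{b_l}\ge\frac{A^2}{640000\,\tau}\cdot\frac{(8\tau)^2}{16\beta\tau}=\frac{A^2}{160000\,\beta}
\end{align*}
to $\|G(x_K)\|^2$. Put $v\coloneqq A^2\bar\nu/(\kappa N)^2$. The open $j$ are the integers with
\begin{align*}
1+\big(\log_{16}(2N\sqrt v)\big)_+\le j\le\log_{16}N,
\end{align*}
so there are at least $\Lambda(v)$ of them.

Now let $n\to+\infty$, so that $\mathrm P(\Omega_0)\to1$ and $A/\sqrt n\to0$. For the second choice of $a$, we have $v=1600\sigma^2\sqrt t\,\bar\nu/D^2$, and \eqref{low2} follows. For the first choice, $v=\bar\nu$ and $A^2=D^2/(1600\sqrt t)$. The term $A^2e^{2-2N}$ in \eqref{buffer} is at most an absolute constant times $D^2/t$. Adding a multiple of the bound from Step 1 proves \eqref{low1}.
\end{proof}

\subsection{Upper bound}
In this subsection, $\alpha_k=\alpha$ and $t\coloneqq\alpha K$. Put $S\coloneqq\Id-\alpha G$ and
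\begin{align*}
v_k\coloneqq\E\|x_{k+1}-S(x_k)\|^2,\qquad\Phi_K(\rho)\coloneqq\frac{D^2}{\gamma K}+\sum_{k=0}^{K-1}\frac{v_k}{\rho+\gamma(K-1-k)}\quad(\rho>0).
\end{align*}
We always have $v_k\le\alpha^2u_k^2/b_k$, and $v_k\le\alpha^2\sigma^2/b_k$ under (A2).

The first lemma bounds the residual in terms of the $v_k$. Its proof uses an auxiliary sequence, as in \cite{ccp,tcs}. Instead of being restarted, this sequence is pulled toward the iterates at every step, in the spirit of \cite{zg}.

\begin{lemma}\label{lem:aux}
Assume {\em (A1)} and either {\em (A2)} or {\em (A3)}. Then, for all $K\ge1$ and $H\in[K]$,
\begin{align*}
r_K^2\le5\Phi_K(1)\quad\text{and}\quad\frac1H\sum_{k=K-H}^{K-1}r_k^2\le6\Phi_K(\gamma H).
\end{align*}
\end{lemma}

\begin{proof}
Let $x,w\in\R^d$ and $\delta\coloneqq G(S(x)+w)-G(x)$. By \eqref{coco}, $2\langle w-\alpha G(x),\delta\rangle\ge\|\delta\|^2$. Hence
\begin{align*}
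\alpha\big(2\langle G(x),\delta\rangle+\|\delta\|^2\big)\le2\langle w,\delta\rangle-(1-\alpha)\|\delta\|^2\le\frac{\|w\|^2}{1-\alpha},
\end{align*}
which means that
\begin{align}\label{pert}
\|G(S(x)+w)\|^2\le\|G(x)\|^2+\frac{\|w\|^2}{\gamma}.
\end{align}
Put $\rho_k\coloneqq\rho+\gamma(K-k)$ and define
\begin{align*}
\hat x_0\coloneqq x^\star,\qquad d_k\coloneqq S(x_k)-S(\hat x_k),\qquad\hat x_{k+1}\coloneqq S(\hat x_k)+\frac{\gamma}{\rho_k}d_k.
\end{align*}
Then $x_{k+1}-\hat x_{k+1}=(\rho_{k+1}/\rho_k)d_k+(x_{k+1}-S(x_k))$, and the last bracket has mean zero given the first $k$ batches. Let $V_k\coloneqq\E\|G(\hat x_k)\|^2+\E\|x_k-\hat x_k\|^2/\rho_k$. By \eqref{pert} and $\gamma+\rho_{k+1}=\rho_k$,
\begin{align*}
V_{k+1}\le\E\|G(\hat x_k)\|^2+\frac{\E\|d_k\|^2}{\rho_k}+\frac{v_k}{\rho_{k+1}}\le V_k-\frac{\gamma}{\rho_k}\E\|G(x_k)-G(\hat x_k)\|^2+\frac{v_k}{\rho_{k+1}},
\end{align*}
where the second inequality uses \eqref{coco}. Since $V_0\le D^2/(\gamma K)$, summation gives
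\begin{align*}
\max_{k\le K}V_k\le\Phi_K(\rho)\quad\text{and}\quad\sum_{k<K}\frac{\gamma}{\rho_k}\E\|G(x_k)-G(\hat x_k)\|^2\le\Phi_K(\rho).
\end{align*}
For $\rho=1$, the inequality $\|G(x_K)\|\le\|G(\hat x_K)\|+2\|x_K-\hat x_K\|$ gives $r_K^2\le5V_K$. For $\rho=\gamma H$, we have $\gamma/\rho_k\ge1/(2H)$ when $k\ge K-H$. Averaging $r_k^2\le2V_k+2\E\|G(x_k)-G(\hat x_k)\|^2$ over these $k$ gives the second assertion.
\end{proof}

The second lemma compares the algorithm with a time-shifted copy of itself. The coupling and the dyadic averaging follow \cite[Lemmas 1 and 2]{sk}. Proposition \ref{prop} allows the two copies to use different batch sizes.

\begin{lemma}\label{lem:shift}
Assume {\em (A1)} and {\em (A3)}, and let $(b_k)$ be nondecreasing. For $K\ge4$, put
\begin{align*}
\Delta_K\coloneqq\frac1{b_{\lceil K/4\rceil}}-\frac1{b_K},\qquad Q_K\coloneqq\max_{K/4\le k<K}u_k^2.
\end{align*}
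Let $(w_k)$ be either $(r_k)$ or $(u_k)$, and let $H\in\{1,2,4,\dots\}$ satisfy $H\le K/2$. Then
\begin{align*}
w_K^2\lesssim\frac1H\sum_{k=K-H+1}^Kw_k^2+\frac{HD^2}{K}+\Delta_KQ_K\log^2K.
\end{align*}
\end{lemma}

\begin{proof}
Fix an integer $h$ with $1\le h\le K/4$. We have $\E\|x_{l+h}-x_l\|^2\le\alpha^2h\sum_{k=l}^{l+h-1}u_k^2$, and $[K/4,K/2]$ contains at least $K/8$ integers. By \eqref{sum}, one of these integers $l$ satisfies
\begin{align*}
\E\|x_{l+h}-x_l\|^2\le\frac{8\alpha^2h^2D^2}{\gamma K}.
\end{align*}
Start from $(X_l,Y_l)\coloneqq(x_l,x_{l+h})$. At each step $k\ge l$, update $Y_k$ with a fresh batch of size $b_{k+h}$, and update $X_k$ with the first $b_k$ entries of that batch. Then $X_k$ and $Y_k$ have the laws of $x_k$ and $x_{k+h}$, respectively. The triangle inequality in $L^2$ and Jensen's inequality give $(w_{k+h}-w_k)^2\le\E\|G_\xi(X_k)-G_\xi(Y_k)\|^2$. Summing \eqref{couple}, we obtain
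\begin{align*}
\gamma\sum_{k=l}^{K-h}(w_{k+h}-w_k)^2\le\frac{8\alpha^2h^2D^2}{\gamma K}+\alpha^2Q_K\sum_{k=l}^{K-h}\Big(\frac1{b_k}-\frac1{b_{k+h}}\Big),
\end{align*}
and the last sum is at most $h\Delta_K$ by telescoping.

Let $\bar w_h\coloneqq(1/h)\sum_{k=K-h+1}^Kw_k$. Since $K-2h+1>l$,
\begin{align*}
(\bar w_h-\bar w_{2h})^2=\Big(\frac1{2h}\sum_{k=K-2h+1}^{K-h}(w_{k+h}-w_k)\Big)^2\lesssim\frac{hD^2}{K}+\Delta_KQ_K.
\end{align*}
Taking square roots and summing over the powers of two $h<H$ gives $|w_K-\bar w_H|\lesssim D\sqrt{H/K}+\sqrt{\Delta_KQ_K}\log K$. The assertion follows from Jensen's inequality applied to $\bar w_H^2$.
\end{proof}

\begin{lemma}\label{lem:phi}
Assume {\em (A1)} and {\em (A3)}, and let $(b_k)$ be constant. Then, for $t=\alpha K\ge4$ and $\rho\ge\gamma$,
\begin{align}\label{phi}
\Phi_K(\rho)\lesssim\frac{D^2}{t}+\frac{\alpha D^2}{b_{\lfloor K/2\rfloor}\sqrt t}\log\Big(e+\frac{\sqrt t}{\rho}\Big).
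\end{align}
The same holds if $(b_k)$ is nondecreasing with $b_k/\log^2k\to+\infty$, but then the constant may depend on $\alpha$ and $(b_k)$.
\end{lemma}

\begin{proof}
We first show that
\begin{align}\label{ubound}
u_K^2\lesssim\frac{D^2}{\sqrt{\alpha K}}\qquad(K\ge1).
\end{align}
For $t<4$, this follows from $u_K\le2D$. For $t\ge4$, apply Lemma \ref{lem:shift} to $(u_k)$, with $H$ the largest power of two not exceeding $K/\sqrt t$. By \eqref{sum},
\begin{align*}
u_K^2\lesssim\frac{D^2}{\gamma H}+\frac{HD^2}K+\Delta_KQ_K\log^2K\lesssim\frac{D^2}{\sqrt t}+\Delta_KQ_K\log^2K.
\end{align*}
For a constant batch size, $\Delta_K=0$, and \eqref{ubound} follows. In the other case, $\Delta_K\log^2K\to0$. Thus there are $C$ and $K_0$ such that $u_K^2\le CD^2/\sqrt K+Q_K/4$ for $K\ge K_0$. Induction then gives $u_K^2\le\max\{2C,4\sqrt{K_0}\}D^2/\sqrt K$ for all $K\ge1$.

We now split the sum in $\Phi_K(\rho)$ into three parts, using $v_k\le\alpha^2u_k^2/b_k$ and $\rho+\gamma(K-1-k)\ge\gamma(K-k)$. Write $b\coloneqq b_{\lfloor K/2\rfloor}$. By \eqref{sum}, the terms with $k<K/2$ contribute $\lesssim D^2/K\le D^2/t$. Again by \eqref{sum}, the terms with $k\ge K/2$ and $\alpha(K-k)>\sqrt t$ contribute $\lesssim\alpha D^2/(b\sqrt t)$. By \eqref{ubound}, the remaining terms contribute
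\begin{align*}
\lesssim\frac{\alpha^2D^2}{b\sqrt t}\sum_{0\le l\le\sqrt t/\alpha}\frac1{\rho+\gamma l}\le\frac{\alpha^2D^2}{\gamma b\sqrt t}\Big(1+\log\Big(1+\frac{\sqrt t}{\rho}\Big)\Big).
\end{align*}
This proves \eqref{phi}.
\end{proof}

\subsection{Convergence rate}
The lower and upper bounds match for constant and for polynomially increasing batch sizes.

\begin{theorem}\label{thm:1}
Let $\alpha_k=\alpha\in(0,\bar\alpha]$.
\begin{enumerate}
\item[{\em (i)}] {\em [Constant batch size]} If $b_k=b$, then \eqref{rate} holds whenever $\alpha K\ge1$, with constants depending only on $\bar\alpha$.
\item[{\em (ii)}] {\em [Polynomial batch size]} If $(b_k)$ is nondecreasing and $b_k=\Theta(k^c)$ for some $c>0$, then
\begin{align*}
W_K=\begin{dcases}
\Theta\big(K^{-(1+2c)/4}\sqrt{\log K}\big)&(0<c\le1/2),\\
\Theta\big(K^{-1/2}\big)&(c>1/2).
\end{dcases}
\end{align*}
\end{enumerate}
\end{theorem}

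\begin{proof}
(i) For the lower bound, take $\beta=b/\alpha$ in Lemma \ref{lem:low}. We have
\begin{align*}
\nu_k=\frac\alpha b\cdot\frac{1-(1-\alpha)^{2k}}{2-\alpha},
\end{align*}
so $\bar\nu\le\alpha/b$ and $\nu_K\ge\alpha/(3b)$. Hence \eqref{low1} gives
\begin{align*}
W_K^2\gtrsim\frac{D^2}t+\frac{\alpha D^2}{b\sqrt t}\log\big(e\min\{t,b/\alpha\}\big).
\end{align*}
If $b/\alpha\le t$, this is the required bound. Otherwise, $(\alpha/b)\log(eb/\alpha)\le2\sqrt{\alpha/b}\le2/\sqrt t$, so the first term of \eqref{rate} dominates.

For the upper bound, it suffices to bound $r_K^2$. Since $r_K\le2D$, we may assume $t\ge4$. If $\sqrt t<b$, the bound follows from $r_K^2\le5\Phi_K(1)$ and \eqref{phi}. Otherwise, let $H$ be the largest power of two not exceeding $\sqrt t/b$. Then $H\le K/2$. Lemma \ref{lem:shift} with $\Delta_K=0$ and Lemma \ref{lem:aux} give
\begin{align*}
r_K^2\lesssim\Phi_{K+1}(\gamma H)+\frac{HD^2}{K}.
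\end{align*}
Here $H/K\le\alpha/(b\sqrt t)$ and $\sqrt{\alpha(K+1)}/(\gamma H)\lesssim b/\alpha$. Thus \eqref{phi} yields the upper bound.

(ii) Lemmas \ref{lem:aux} and \ref{lem:phi} with $\rho=1$ give $W_K^2=O(K^{-1}+K^{-1/2-c}\log K)$. For the lower bound, \eqref{beta} holds with $\beta=b_K/\alpha$. The recursion for $\nu_k$ gives $\nu_k\le(1-\alpha)^k+\alpha/b_{\lfloor k/2\rfloor}$. Hence $\bar\nu=O(K^{-c})$ and $\Lambda(\bar\nu)=\Omega(\log K)$, and \eqref{low1} gives the matching bound.
\end{proof}

\subsection{Optimal growth of the batch size}
The next theorem determines which nondecreasing batch sizes give the last iterate the rate in \eqref{best}. Part (ii) is included for comparison. It shows that the logarithmic loss found in \cite[Proposition 2]{tcs} also occurs when the noise comes from sampling a fixed finite family of nonexpansive mappings.

\begin{theorem}\label{thm:2}
Let $\alpha_k=\alpha\in(0,1)$, and let $(b_k)$ be nondecreasing.
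\begin{enumerate}
\item[{\em (i)}] {\em [Common fixed point]} $W_K=O(1/\sqrt K)$ if and only if $b_k=\Omega(\sqrt k\log k)$.
\item[{\em (ii)}] {\em [Bounded variance]} $\widetilde W_K=O(1/\sqrt K)$ if and only if $\sum_k1/b_k<+\infty$ and $b_k=\Omega(k\log k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, we apply Lemma \ref{lem:low} with $\beta=b_K/\alpha$.

(i) Sufficiency follows from Lemmas \ref{lem:aux} and \ref{lem:phi} with $\rho=1$. Conversely, suppose that $W_K^2=O(1/K)$. The second term of \eqref{low1} gives $\nu_K=O(K^{-1/2})$. Hence $\bar\nu=O(K^{-1/2})$ and $\Lambda(\bar\nu)=\Omega(\log K)$. The third term then gives $\log K/(b_K\sqrt K)=O(1/K)$.

(ii) Since $v_k\le\alpha^2\sigma^2/b_k$, Lemma \ref{lem:aux} gives
\begin{align*}
\widetilde W_K^2=O\Big(\frac1K+\frac1K\sum_{k<K/2}\frac1{b_k}+\frac{\log K}{b_{\lfloor K/2\rfloor}}\Big),
\end{align*}
which proves sufficiency. Conversely, suppose that $\widetilde W_K^2=O(1/K)$. The first term of \eqref{low2} gives $\nu_K=O(1/K)$, so $\sqrt t\,\bar\nu=O(K^{-1/2})$. The second term then gives $\log K/b_K=O(1/K)$.

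To obtain summability, let $\alpha K\ge1$ and take $T_1(x)=\zeta x+\sigma$ and $T_2(x)=\zeta x-\sigma$ on $\mathbb C$, where $|\zeta|=1$ and $|1-\zeta|^2=1/(2\alpha K)$. Starting from $x_0=0$, the iterate $x_K$ is a sum of fixed vectors with independent random signs. By \eqref{rot}, $\E|x_K|^2\ge(\alpha^2\sigma^2/2)\sum_{k<K}1/b_k$. Such a sum satisfies $\E|x_K|^4\le3(\E|x_K|^2)^2$, so H\"older's inequality gives $(\E|x_K|)^2\ge\E|x_K|^2/3$. Therefore
\begin{align*}
\widetilde W_K^2\ge\frac{\alpha\sigma^2}{12K}\sum_{k<K}\frac1{b_k},
\end{align*}
and the series converges.
\end{proof}

We now allow arbitrary step sizes and batch sizes, with no monotonicity, and measure the cost by the number of samples.

\begin{theorem}\label{thm:3}
Let $\phi(B)\coloneqq(\log B/B)^{1/3}$. There is an absolute constant $c_1>0$ such that all deterministic sequences $(\alpha_k)\subset(0,1)$ and $(b_k)\subset\mathbb N$ satisfy
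\begin{align*}
\limsup_{K\to+\infty}\frac{W_K}{\phi(B_K)}>c_1D.
\end{align*}
On the other hand, $\alpha_k=1/2$ and $b_k=\lceil\sqrt{k+1}\log(k+2)\rceil$ give $W_K=O(\phi(B_K))$.
\end{theorem}

\begin{proof}
For the stated parameters, $B_K=\Theta(K^{3/2}\log K)$, so $\phi(B_K)=\Theta(K^{-1/2})$. The second assertion therefore follows from Theorem \ref{thm:2}(i).

For the first assertion, we may assume $W_k=O(\phi(B_k))$, since otherwise the limit superior is infinite. Note that $t_k\le k\le B_k$. The first bound of Lemma \ref{lem:low} gives $t_k\ge B_k^{3/5}$ for all large $k$. The second term of \eqref{low1} gives
\begin{align*}
\nu_k=O\big(\sqrt{t_k}\,\phi(B_k)^2\big)=O\big(B_k^{-1/6}\log^{2/3}B_k\big),
\end{align*}
so $\nu_k\le t_k^{-1/7}$ for all large $k$. Hence, for all large $K$ and $t=t_K$, we have $\bar\nu\le(t/2)^{-1/7}$. It follows that $\Lambda(\bar\nu)\ge c_2\log B_K$ for all large $K$, where $c_2\in(0,1)$ is an absolute constant.

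It remains to find horizons at which the recent sampling rate is not much above its average. Since $B_k/t_k^2\le B_k^{-1/5}\to0$, there are infinitely many $K$ with $B_K/t_K^2=\min_{1\le k\le K}B_k/t_k^2$. For such a $K$ and $0\le k\le K$,
\begin{align*}
B_K-B_k\le B_K\Big(1-\frac{t_k^2}{t_K^2}\Big)\le\frac{2B_K}{t_K}(t_K-t_k).
\end{align*}
Thus \eqref{beta} holds with $\beta=2B_K/t$. By \eqref{low1} and the inequality $x+y\ge x^{1/3}y^{2/3}$ for $x,y\ge0$, all large such $K$ satisfy
\begin{align*}
W_K^2\ge\frac{c_0c_2D^2}{2}\Big(\frac1t+\frac{\sqrt t\log B_K}{B_K}\Big)\ge\frac{c_0c_2D^2}{2}\,\phi(B_K)^2.
\end{align*}
This proves the first assertion with $c_1=\sqrt{c_0c_2}/2$.
\end{proof}

Theorem \ref{thm:3} needs the parameters to be independent of the horizon. If $K$ is known, take $\alpha_k=1/2$ and $b_k=\lceil K/(K-k)\rceil$ for $k<K$. Then \eqref{sum} gives $\Phi_K(1)\le8D^2/K$. By Lemma \ref{lem:aux}, $W_K^2\le40D^2/K$, with at most $K(2+\log K)$ samples.

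\subsection{Applying Theorems \ref{thm:1}--\ref{thm:3} to the examples of \cite{iiduka}}
\emph{Zero point problem.} By \eqref{coco}, (A1) and (A3) say exactly that the operators $A_i=\Id-T_i$ are $1/2$-cocoercive and have a common zero within distance $D$ of $x_0$. Thus Theorems \ref{thm:1}, \ref{thm:2}(i), and \ref{thm:3} give the sharp last-iterate rates of $\E\|(1/n)\sum_iA_i(x_K)\|$ for the zero point problem in \cite[Example 2.1(ii)]{iiduka}. The instances behind \eqref{low1} have variance at most $D^2$ everywhere, so adding the bounded variance assumption with $\sigma=D$ changes none of these rates. With a fixed step size, reaching the residual $\epsilon$ takes order $\epsilon^{-4}$ samples for any fixed batch size, and order $\epsilon^{-3}\log(1/\epsilon)$ samples for $b_k=\Theta(\sqrt k\log k)$. Increasing the batch size therefore reduces the total work as well as the number of steps.

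\emph{Convex feasibility and convex minimization.} For projections onto intersecting convex sets, and for gradient steps on smooth convex functions with a common minimizer, our upper bounds apply but our lower bounds do not. By \cite[Theorem 1]{sk}, $b_k=1$ already gives the residual $\tilde O(K^{-1/2})$ for these problems. Theorem \ref{thm:1}(i) shows that this result does not extend from gradients to cocoercive operators, for which the sharp rate with a fixed step size and $b_k=1$ is $K^{-1/4}$.

\section{Conclusion and Future Work}
For nonexpansive mappings with a common fixed point, increasing batch sizes are unnecessary for the best iterate but improve the worst-case rate of the last iterate. With a constant step size, nondecreasing batch sizes recover the noiseless rate exactly when they grow at least as fast as $\sqrt k\log k$. This growth also gives the best order of sample complexity among all deterministic, horizon-independent parameters of algorithm \eqref{alg}.

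Two questions remain open. The logarithmic factors in our lower bounds use families so large that no index is likely to be drawn twice, and we do not know whether these factors persist when $n$ is fixed. We also have not determined the sharp rate for unbounded batch sizes that grow more slowly than every power of $k$.

\begin{thebibliography}{99}
\bibitem{attia} Attia, A., Schliserman, M., Sherman, U., Koren, T.: Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274 (2025)
\bibitem{bc} Bravo, M., Cominetti, R.: Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. SIAM J. Control Optim. 62, 191--219 (2024)
\bibitem{csv} Cominetti, R., Soto, J.A., Vaisman, J.: On the rate of convergence of Krasnosel'ski\u\i-Mann iterations and their connection with sums of Bernoullis. Israel J. Math. 199, 757--772 (2014)
\bibitem{ccp} Cortild, D., Cartis, C., Peypouquet, J.: Stochastic Krasnoselskii-Mann iterations: Convergence without uniformly bounded variance. arXiv:2604.22581 (2026)
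\bibitem{iiduka} Iiduka, H.: Mini-batch stochastic Krasnosel'ski\u\i-Mann algorithm for nonexpansive fixed point problems. arXiv:2604.06909 (2026)
\bibitem{kra} Krasnosel'ski\u\i, M.A.: Two remarks on the method of successive approximations. Uspekhi Mat. Nauk 10, 123--127 (1955)
\bibitem{mann} Mann, W.R.: Mean value methods in iteration. Proc. Amer. Math. Soc. 4, 506--510 (1953)
\bibitem{sk} Schliserman, M., Koren, T.: Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469 (2026)
\bibitem{tcs} Tamizholi, R., Chandak, S., Singh, R.: Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846 (2026)
\bibitem{yang} Yang, T., Jiang, T., Chi, Y., Cutkosky, A., Xiao, L.: Stochastic inertial Krasnosel'skii--Mann iteration achieves near-optimal sample complexity. arXiv:2609.28543 (2026)
\bibitem{zg} Zamani, M., Glineur, F.: Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134 (2023)
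\end{thebibliography}
\end{document}
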